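# A short proof of the similarity principle for the non-local means filter

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the similarity principle of Li, Liu, Xu and Luo. It concerns an image with Gaussian white noise, and the non-local mean taken over similar patches of fixed size, with the central pixel left out of the weights. The principle says that this mean converges almost surely to the true grey value as more similar patches are added. We bound the numerator of the error by a second moment and its denominator by convexity. The proof needs no conditioning and no splitting into independent subsequences, and it quotes no law of large numbers. We then extend it, using Kolmogorov's strong law, to independent integrable noises with mean zero.

## 1 Introduction

Let $u=\{u(k):k\in I\}$ be a deterministic image on a set of pixels $I\subset\mathbb Z^2$. In the additive Gaussian model one observes
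$$v(k)=u(k)+\eta(k),$$
where the $\eta(k)$ are independent with law $N(0,\sigma^2)$. The non-local means filter of Buades, Coll and Morel [1] estimates $u(i)$ by averaging the values $v(j)$, giving a large weight to $j$ when the patches around $i$ and $j$ look alike.

Several justifications of this filter are known. The one in [1] assumes stationarity and mixing. Risk bounds under regularity conditions on $u$ are given in [2, 3]; in [3] the filter is modified so that the weights and the averaged values come from disjoint sets of pixels. Li, Liu, Xu and Luo [4] call two patches similar when they have the same law. Their main theorem, the similarity principle, states that the mean over similar patches converges almost surely to $u(i)$. Hu, Li and Liu [5] develop the same argument in more detail and obtain a rate of convergence.

The difficulty is that the weights are dependent in two ways: the patches overlap, and every weight involves the patch around $i$. The proofs in [4, 5] remove both dependences. They replace the patch around $i$ by a constant vector, split the sums into independent subsequences, and finally put the random patch back.

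In this article we leave both dependences in place. In the second moment of the numerator, a term vanishes as soon as one noise variable is independent of the other factors, and this disposes of all but $O(n)$ of the $n^2$ terms. The denominator needs only a lower bound, and convexity reduces this bound to averages over single pixels, for which overlaps do not matter.

Section 2 contains the statement and the complete proof. Section 3 compares it with the earlier proofs and treats non-Gaussian noises. Section 4 concludes.

## 2 The similarity principle and its proof

### 2.1 The weights

Fix a pixel $i$, an odd integer $d$ and a parameter $h>0$. Write $N_j$ for the $d\times d$ window centred at $j$, put $N_j^0=N_j\setminus\{j\}$, and let $v(N_j)$ be the vector of observed values in $N_j$. All windows considered lie in $I$. Given constants $a(i,k)>0$, the weights of [4] are
$$w^0(i,j)=\exp\Big(-\frac1{2h^2}\sum_{k\in N_i^0}a(i,k)\,|v(k)-v(k-i+j)|^2\Big).$$
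To shorten the formulas, we set $B=N_i^0-i$ and $c_s=a(i,i+s)/(2h^2)$ for $s\in B$.

### 2.2 Similarity assumption and similarity principle

**Assumption 1** (Similarity assumption [4]). For every $j$ in the set $I_i$, the vector $v(N_j)$ has the same law as $v(N_i)$.

As in the proofs in [4, 5], the limit $|I_i|\to\infty$ is taken along $I_i=\{j_1,\dots,j_n\}$, where $j_1,j_2,\dots$ is a fixed sequence of distinct pixels of an unbounded image. The order of this sequence is arbitrary. Its windows may overlap one another and may meet $N_i$.

**Theorem 1** (Similarity principle [4]). *In the additive Gaussian model, under Assumption 1,*
$$v^0(i):=\frac{\sum_{j\in I_i}w^0(i,j)\,v(j)}{\sum_{j\in I_i}w^0(i,j)}\longrightarrow u(i)\quad\text{almost surely as } n=|I_i|\to\infty .$$

We pass from second moments to almost sure convergence by an elementary lemma, which assumes no independence. Criteria of this kind go back to Rajchman [6] (see also [7]), and we claim no novelty for it.

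**Lemma 1.** *Let $X_1,X_2,\dots$ be real random variables and $A_n=(X_1+\dots+X_n)/n$. If $\mathbb EX_n^2=O(1)$ and $\mathbb EA_n^2=O(1/n)$, then $A_n\to0$ almost surely.*

*Proof.* Since $A_n-A_{n-1}=(X_n-A_{n-1})/n$, the Cauchy–Schwarz inequality gives
$$\mathbb E|A_n^2-A_{n-1}^2|\le \tfrac1n\,\|X_n-A_{n-1}\|_{L^2}\,\|A_n+A_{n-1}\|_{L^2}=O(n^{-3/2}).$$
This is summable, so $A_n^2$ converges almost surely. By Fatou's lemma the limit is $0$. ∎

*Proof of the similarity principle.* Write $w_j=w^0(i,j)\in(0,1]$, and let $j,k$ run over $I_i$. Taking means in Assumption 1 gives $u(N_j)=u(N_i)$. Hence
$$v^0(i)-u(i)=\frac{\frac1n\sum_j w_j\eta(j)}{\frac1n\sum_j w_j},\qquad w_j=\exp\Big(-\sum_{s\in B}c_s\big(\eta(i+s)-\eta(j+s)\big)^2\Big).\tag{1}$$

*The numerator tends to $0$.* If $j\notin N_i\cup N_k$, the centred variable $\eta(j)$ does not occur in $w_jw_k\eta(k)$, so $\mathbb E[w_j\eta(j)\,w_k\eta(k)]=0$. For each $k$ at most $2d^2$ indices $j$ remain, and each contributes at most $\mathbb E|\eta(j)\eta(k)|\le\sigma^2$. Thus
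$$\mathbb E\Big(\frac1n\sum_j w_j\eta(j)\Big)^2\le\frac{2d^2\sigma^2}{n},\tag{2}$$
and Lemma 1 applies to $X_m=w_{j_m}\eta(j_m)$.

*The denominator stays away from $0$.* By the convexity of the exponential and $(x-y)^2\le2x^2+2y^2$,
$$\frac1n\sum_j w_j\ \ge\ \exp\Big(-2\sum_{s\in B}c_s\Big[\eta(i+s)^2+\frac1n\sum_j\eta(j+s)^2\Big]\Big).\tag{3}$$
For fixed $s$, the variables $\eta(j_m+s)^2-\sigma^2$ are independent and centred, with variance $2\sigma^4$. So $\frac1n\sum_j\eta(j+s)^2\to\sigma^2$ almost surely by Lemma 1, and the right side of (3) almost surely has a positive limit. ∎

## 3 Comparisons and other noises

### 3.1 Comparison with the earlier proofs

The argument of [4], as written out in [5, Section 2.2.3], has four steps.

1. Replace $v(N_i^0)$ by a constant vector $x$.
2. Argue that the resulting summands form an identically distributed $l$-dependent sequence.
3. Split this sequence into independent subsequences, apply the strong law to each, and compute the limits of both averages.
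4. Remove the windows meeting $N_i$, substitute $v(N_i^0)$ for $x$ by Fubini's theorem, and check that the removed terms are negligible.

Here these steps are replaced by the inequalities (2) and (3). The strong law, which [4] quotes, is replaced by the single estimate in Lemma 1. The windows meeting $N_i$ need no separate treatment, and the limit of the denominator is never computed.

Avoiding step 2 also removes a difficulty. As argued in [4, 5], that step needs an enumeration in which overlapping windows have ranks differing by at most $l$. Suppose that $d\ge3$ and that the similar pixels include an $R\times R$ square with $R\ge2$. Any two of its pixels are joined within the square by at most $R-1$ horizontal, vertical or diagonal moves, so such an enumeration requires $R^2-1\le l(R-1)$. For a constant image on $\mathbb Z^2$, with all pixels used, no fixed $l$ will therefore do. The earlier proofs can be mended by sorting the pixels modulo $d$ in both coordinates. The bounds (2) and (3) do not depend on the enumeration at all.

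We keep one idea from [4, 5]: the weight $w^0(i,j)$ is independent of $v(j)$ when $j\notin N_i$. The vanishing of cross terms for a function that ignores a pixel is also the basis of self-supervised denoising [8]. Counting nonzero covariances is a standard device for locally dependent variables, and a related convexity bound, $e^{-t}\ge1-t$, is applied to deterministic weights in [3]. We do not reprove the rate of convergence of [5], which goes beyond Theorem 1.

### 3.2 Non-Gaussian noises

The setting of [4] is Gaussian, but its argument uses only independence and first moments. A truncation gives our proof the same scope. For this extension alone we use Kolmogorov's strong law: the averages of independent, identically distributed, integrable variables converge almost surely to their mean. That law is itself the case $d=1$ of the following statement.

**Proposition 1.** *Let the $\eta(k)$ be independent and integrable, with mean $0$. Under Assumption 1, $v^0(i)\to u(i)$ almost surely as $|I_i|\to\infty$.*

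*Proof.* Formula (1) still holds. For each $s\in B\cup\{0\}$, the variables $\eta(j_m+s)$, $m\ge1$, are independent and have the law of $\eta(i+s)$.

For a positive integer $K$, let $\xi_j$ be $\eta(j)\mathbf 1_{\{|\eta(j)|\le K\}}$ minus its mean. This is a centred function of $\eta(j)$ with variance at most $K^2$, so the argument for (2) and Lemma 1 give $\frac1n\sum_jw_j\xi_j\to0$ almost surely. Hence, almost surely,
$$\limsup_{n\to\infty}\Big|\frac1n\sum_jw_j\eta(j)\Big|\le\lim_{n\to\infty}\frac1n\sum_j|\eta(j)-\xi_j|\le2\,\mathbb E\big[|\eta(i)|\mathbf 1_{\{|\eta(i)|>K\}}\big].$$
Letting $K\to\infty$ shows that the numerator in (1) tends to $0$.

Now choose $K$ such that $q=\sum_{s\in B}\mathbb P(|\eta(i+s)|>K)<1$, and put $\gamma=\exp\big(-\sum_{s\in B}c_s(K+|\eta(i+s)|)^2\big)>0$. Then
$$w_j\ge\gamma\Big(1-\sum_{s\in B}\mathbf 1_{\{|\eta(j+s)|>K\}}\Big),$$
because $w_j\ge\gamma$ when all the indicators vanish, and otherwise the right side is at most $0$. Averaging over $j$ gives $\liminf_n\frac1n\sum_jw_j\ge\gamma(1-q)>0$ almost surely. ∎

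## 4 Conclusions

For Gaussian noise and patches of fixed size, the similarity principle follows from two inequalities. The weighted noise has second moment $O(1/n)$ because the weights are bounded, local and blind to the central pixel. The mean weight stays away from zero by convexity. Both inequalities hold for any arrangement of the similar patches, so no reduction to independent patches is needed.
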